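\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Wcal}{\mathcal W}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\emb}{\operatorname{emb}}
\newcommand{\fseq}{f_{\mathrm{seq}}}
\newcommand{\hagg}{h^{\mathrm{agg}}}

\title{A Short Proof of NeuralWalker's Expressivity\\ via Back-and-Forth Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing neural networks know the degree of every node but can miss a triangle. Walk-based networks see small subgraphs, but their averaging obscures how many there are. Chen, Schulz and Borgwardt combine the two in NeuralWalker. Their main theorem states that, given all walks of length $\ell\ge2$, this model is strictly more expressive than 1-WL and the $(\lfloor \ell/2\rfloor+1)$-subgraph isomorphism test. We give a short proof from one observation: exactly $d(v)$ of the walks that end at a node $v$ go back and forth along a single edge. Comparing with these walks turns averages into exact counts. The proof (1) uses only finite counting and invokes no outside expressivity theorem, (2) applies to the model's own mean aggregator, and (3) covers disconnected subgraphs and multiplicities, with one pair of graphs witnessing all the strict separations.
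\end{abstract}

\section{Introduction}

Message-passing neural networks (MPNNs) and walk-based networks extract different information from a graph. MPNNs are bounded by the one-dimensional Weisfeiler--Leman test (1-WL)~\cite{xu,morris}, so they confuse a hexagon with two triangles. A walk that records which of its nodes are equal or adjacent reveals the whole subgraph induced on those nodes~\cite{crawl}. NeuralWalker~\cite{nw} alternates the two kinds of layer. Its main expressivity theorem~\cite[Thm.~4.4]{nw} says that the combination strictly exceeds both 1-WL and the comparison of subgraphs on $\lfloor\ell/2\rfloor+1$ nodes.

The original proof has two separate parts. For the subgraph test, it replaces the aggregator's normalizing factor by a constant and passes to a limit by the law of large numbers. It then introduces an integral probability metric and uses a uniqueness theorem for measures to compare walk distributions. For 1-WL, it calls for an aggregator that is injective on multisets of rooted subgraphs, and concludes by analogy with~\cite{gsn}. The argument there relies in turn on~\cite{xu,arvind,count}.

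We replace both parts by one counting lemma. Let $c(v)$ be the number of walks that end at $v$ and trace a given small graph in a given order. The aggregator returns $c(v)/N_v$, where $N_v$ is its normalizing factor. Applied to the walks that go back and forth along one edge, it returns $d(v)/N_v$. Message passing supplies the degree $d(v)$, so the node can compute
\[
c(v)=d(v)\cdot\frac{c(v)/N_v}{d(v)/N_v}.
\]
A single block therefore counts the copies of any graph whose nodes can all be visited by one walk. Small connected graphs give the comparison with the subgraph test, and the cycle on $\ell+1$ nodes gives strictness.

This paper makes three contributions. i) We prove the theorem from the definitions in about a page, without walk distributions, metrics, rooted subgraphs or a modified aggregator. ii) The proof includes two points that the original argument does not spell out: disconnected subgraphs, to which its spanning-tree step does not apply, and a pair witnessing strictness over the subgraph test. iii) As a by-product, we obtain the injectivity theorem of~\cite{nw} without cover times, with a necessary correction for disconnected graphs.

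\section{Related Work}

\paragraph{Message passing and 1-WL.}
The equivalence of MPNNs and 1-WL is due to Xu et al.~\cite{xu} and Morris et al.~\cite{morris}, and we repeat the standard one-hot argument for it. Bouritsas et al.~\cite{gsn} exceed 1-WL by supplying precomputed subgraph counts as features. Turning a mean over neighbors into a sum by multiplying by the degree is the idea behind the degree scalers of~\cite{pna}. Here the denominator counts occurrences in walks, and our addition is to cancel it with back-and-forth walks. Comparing one long cycle with two short ones is folklore.

\paragraph{Walks for graph learning.}
Micali and Zhu~\cite{micali} reconstruct neighborhoods from walks that record only repetitions of nodes. The positional encodings used here come from CRaWl~\cite{crawl}, as does the observation that they determine the induced subgraph along a walk. That paper also remarks that CRaWl exceeds graphlet kernels when its window is large enough. Covering a connected subgraph by walking around a spanning tree is a step we keep from~\cite{nw}. Kim et al.~\cite{kim} prove universality of walk networks through cover times, and Ito et al.~\cite{ito} compare them with MPNNs assuming injective aggregation. We know of no proof of the NeuralWalker theorem other than the original.

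\paragraph{Subgraph counting.}
That connected subgraph counts determine the disconnected ones goes back to Whitney~\cite{whitney}. The product identity we use for this is a form of Kocay's lemma~\cite{kocay}; see~\cite{thatte} for the induced version. We include its short proof.

\section{Neural Walker}

This section fixes notation and recalls the model in the setting of~\cite[Section~4]{nw}: the walk set is complete, walks may backtrack, and the encoding window spans the whole walk.

\subsection{Notation and Walks on Graphs}

Graphs $G=(V,E,x,z)$ are finite, nonempty, simple and undirected, with node attributes $x$ and edge attributes $z$. They need not be connected. A node $v$ has neighborhood $\Ncal(v)$ and degree $d(v)$. Fix $\ell\ge2$, and let $\Wcal_\ell(G)$ be the set of all sequences $W=(w_0,\dots,w_\ell)$ in which consecutive nodes are adjacent. A walk \emph{covers} a graph if it visits all its nodes. The positional encoding $h_{\mathrm{pe}}[i]$ of $W$ is a binary vector recording, for each $j<i$, whether $w_j=w_i$ and whether $w_jw_i\in E$.

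The 1-WL test colors $v$ by $x(v)$ in round $0$. The next color of $v$ consists of its current color and the multiset of pairs (color of $u$, $z(uv)$) over $u\in\Ncal(v)$. The test distinguishes two graphs if their color histograms differ in some round.

\subsection{Model Architecture}\label{sec:model}

The initial embedding $h(v)$ is $x(v)$, padded with zeros to the width of the network. A block applies the walk embedder, the sequence layer with mean aggregation and a skip connection, and one message-passing step:
\begin{align}
h_W[i]&=h(w_i)+\mathrm{proj}_{\mathrm{edge}}\bigl(z(w_iw_{i+1})\bigr)+\mathrm{proj}_{\mathrm{pe}}\bigl(h_{\mathrm{pe}}[i]\bigr),\label{eq:emb}\\
\hagg(v)&=h(v)+\frac1{N_v}\sum_{W\in\Wcal_\ell(G)}\ \sum_{i:\,w_i=v}\fseq(h_W)[i],\label{eq:agg}\\
h^{\mathrm{mp}}(v)&=\hagg(v)+\psi\Bigl(\hagg(v),\sum_{u\in\Ncal(v)}\mu\bigl(\hagg(u),z(uv)\bigr)\Bigr).\label{eq:mp}
\end{align}
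The edge term is zero for $i=\ell$. The factor $N_v$ is the number of terms in the double sum, and an empty mean is zero. Each block has its own parameters and passes $h^{\mathrm{mp}}$ to the next. The output is a linear function of the sum of the final node embeddings. The optional edge updates and global layers of~\cite{nw} are not needed.

As in~\cite{nw}, the trainable modules $\fseq,\mu,\psi$ are universal: they approximate continuous functions uniformly on compact sets. NeuralWalker \emph{distinguishes} $G$ and $G'$ if some choice of depth, width and parameters gives them different outputs. On two fixed graphs each module is evaluated at finitely many points, and any values at those points extend to a continuous function. Approximating these functions closely enough keeps different outputs different. We may therefore prescribe the values of the modules freely.

\section{Theoretical Results}

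We state the results here and prove them in Appendix~\ref{app:proofs}.

\begin{definition}[Embedding]
An embedding of $H$ in $G$ is an injection $V(H)\to V(G)$ that preserves node attributes, adjacency and non-adjacency. The number of embeddings is $\emb(H,G)$. The \emph{$k$-subgraph counting test} distinguishes $G$ and $G'$ if $\emb(H,G)\ne\emb(H,G')$ for some $H$ with at most $k$ nodes.
\end{definition}

The $k$-subgraph isomorphism test of~\cite{nw} compares only the \emph{sets} of subgraphs on $k$ (or at most $k$) nodes. The counting test is at least as strong, whether or not these subgraphs are required to be induced or connected. Indeed, $\emb(H,G)/\emb(H,H)$ is the number of induced copies of $H$, and every subgraph lies in the induced subgraph on the same nodes. Subgraphs carry node attributes but not edge attributes. Appendix~\ref{app:remarks} shows that the theorem would be false otherwise.

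\begin{lemma}[Counting]\label{lem:count}
If a walk of length $\ell$ in $H$ covers $H$, then on any two given graphs a NeuralWalker with one block computes $\emb(H,\cdot)$.
\end{lemma}

The next lemma is classical, and is needed only because we allow disconnected subgraphs.

\begin{lemma}[Connected witness]\label{lem:conn}
If $\emb(H,G)\ne\emb(H,G')$ for some $H$ with at most $k$ nodes, then this holds for some connected $H$ with at most $k$ nodes.
\end{lemma}

These lemmas give the main theorem of~\cite{nw} in a slightly stronger form.

\begin{theorem}[Expressivity]\label{thm:main}
Let $\ell\ge2$ and $k=\lfloor\ell/2\rfloor+1$. With the complete walk set $\Wcal_\ell$, NeuralWalker distinguishes
\begin{enumerate}
\item[(a)] every pair of graphs distinguished by 1-WL;
\item[(b)] every pair distinguished by the $k$-subgraph counting test;
\item[(c)] some pair distinguished by neither test.
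\end{enumerate}
Hence it is strictly more expressive than each of 1-WL, the $k$-subgraph isomorphism test and ordinary MPNNs.
\end{theorem}

Covering walks also simplify the injectivity theorem~\cite[Thm.~4.3]{nw}, which our proof of Theorem~\ref{thm:main} does not use. Let $X_W$ list the node attributes, edge attributes and positional encodings along $W$. For a graph without isolated nodes, put $g_{f,\ell}(G)=\mathbb E[f(X_W)]$, where $W$ is a simple random walk of length $\ell$ from a uniform starting node. For connected $C$, let $\rho_C(G)$ be the fraction of nodes of $G$ that lie in components isomorphic to $C$, with all attributes respected.

\begin{theorem}[Injectivity]\label{thm:inj}
Let $\Fcal$ be a universal class, and let $G,G'$ have at most $n$ nodes, none isolated. Suppose that $\ell\ge n(n-1)$, or that $\ell\ge2n-2$ and there are no edge attributes. Then $g_{f,\ell}(G)=g_{f,\ell}(G')$ for all $f\in\Fcal$ if and only if $\rho_C(G)=\rho_C(G')$ for all $C$.
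\end{theorem}

In particular, non-isomorphic graphs are separated if both are connected or if they have equally many nodes. The statement in~\cite{nw} assumes $\ell\ge4n^3$ and has no such proviso. One is needed, because $G$ and two disjoint copies of $G$ have the same distribution of $X_W$.

\section{Conclusion}

Back-and-forth walks let a NeuralWalker block undo its own averaging and count subgraphs exactly. The expressivity theorem follows by applying this to small connected graphs and to one cycle.

\paragraph{Limitations.}
Like the original theorem, Theorem~\ref{thm:main} concerns the complete walk set and the existence of suitable parameters. It gives no guarantee for training, or for the sampled non-backtracking walks used in practice.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Section~\ref{app:proofs} contains the proofs, and its first two subsections are the entire proof of the main theorem. Section~\ref{app:remarks} explains two conventions in the statement and is not used in any proof.

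\section{Theoretical Results}\label{app:proofs}

\subsection{Counting Results}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $U=(u_0,\dots,u_\ell)$ cover $H$, and let $G$ be either given graph. Say that $W\in\Wcal_\ell(G)$ \emph{matches} $U$ if it has the same node attributes and positional encodings. This says exactly that $u_i\mapsto w_i$ is a well-defined embedding of $H$. Every embedding arises from exactly one such walk, the image of $U$. Hence $\emb(H,G)=\sum_v c(v)$, where $c(v)$ is the number of matching walks that end at $v$.

Call a walk \emph{back-and-forth} if it has only two distinct nodes. Exactly $d(v)$ of these end at $v$, one for each neighbor.

Set $\mathrm{proj}_{\mathrm{edge}}=0$, and let $\mathrm{proj}_{\mathrm{pe}}$ copy the encoding into unused coordinates. Then $h_W$ determines whether $W$ matches $U$ and whether $W$ is back-and-forth. Let $\fseq$ write these two indicators into unused coordinates at position $\ell$, and zeros everywhere else. By~\eqref{eq:agg}, a non-isolated node $v$ receives
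\[
p=c(v)/N_v\qquad\text{and}\qquad q=d(v)/N_v>0.
\]
With $\mu\equiv1$, the sum in~\eqref{eq:mp} is $d(v)$. Let $\psi$ write $d(v)\,p/q$ into another unused coordinate, or $0$ if $d(v)=0$. In both cases the value is $c(v)$, and the readout sums it over $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conn}]
Among the graphs with at most $k$ nodes whose counts differ, choose $H$ with the fewest components. Suppose that $H$ is a disjoint union of two nonempty graphs $H_1,H_2$.

Sort the pairs $(\varphi_1,\varphi_2)$ of embeddings of $H_1,H_2$ by recording, for all $a\in V(H_1)$ and $b\in V(H_2)$, whether $\varphi_1(a)$ and $\varphi_2(b)$ are equal, adjacent, or neither. A record that occurs in $G$ or $G'$ defines a graph $K$, obtained from $H$ by identifying the nodes recorded as equal and joining those recorded as adjacent. In either graph, the pairs with this record correspond bijectively to the embeddings of $K$. The record that says ``neither'' throughout gives $H$. Every other record gives a graph with fewer components and no more nodes. Summing over these other records,
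\[
\emb(H,\Gamma)=\emb(H_1,\Gamma)\,\emb(H_2,\Gamma)-\sum_K\emb(K,\Gamma)
\qquad\text{for }\Gamma\in\{G,G'\}.
\]
By the choice of $H$, the right side is the same for $G$ and $G'$, a contradiction.
\end{proof}

\subsection{Expressivity Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Set $\fseq=0$. Suppose that $h(v)$ is an injective code for the current color of $v$, as it is in round $0$. Let $\mu$ return a one-hot code of its argument. The pair $(a,b)$ passed to $\psi$ is then an injective code for the next color. Put $\psi(a,b)=e_{a,b}-a$, where $e_{a,b}$ is a one-hot code of $(a,b)$. After $t\ge1$ such blocks, the sum of the embeddings is the color histogram of round $t$, which determines all earlier histograms.

(b) By Lemma~\ref{lem:conn}, the counts differ for a connected $H$ with $r\le k$ nodes. If $r=1$, the histograms of round $0$ differ and (a) applies. Otherwise, start with a walk of length $0$ in $H$. While some visited node $a$ has an unvisited neighbor $b$, replace one occurrence of $a$ by the detour $a,b,a$. The result covers $H$ and has length $2r-2\le\ell$. Extend it arbitrarily to length $\ell$ and apply Lemma~\ref{lem:count}.

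(c) Let $G$ be two disjoint copies of the cycle $C_{\ell+1}$, and let $G'=C_{2\ell+2}$, with the same constant attributes. Both are $2$-regular on $2\ell+2$ nodes, so 1-WL does not distinguish them. For each $1\le r\le\ell$, each graph has exactly $2\ell+2$ connected induced subgraphs on $r$ nodes, all of them paths. Since $k\le\ell$, Lemma~\ref{lem:conn} shows that the counting test does not distinguish them either. However, $C_{\ell+1}$ is covered by a walk of length $\ell$ and embeds in $G$ but not in $G'$. By Lemma~\ref{lem:count}, NeuralWalker distinguishes the pair.

Finally, by induction on $t$, a node's embedding after $t$ layers of an ordinary MPNN is a function of its color in round $t$. Such networks therefore distinguish only pairs that 1-WL distinguishes.
\end{proof}

\subsection{Injectivity Results}

\begin{proof}[Proof of Theorem~\ref{thm:inj}]
Conditioning on the starting component gives $g_{f,\ell}(G)=\sum_C\rho_C(G)\,g_{f,\ell}(C)$, where $C$ runs over isomorphism types. This proves the ``if'' direction.

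Conversely, among the $C$ with $\rho_C(G)\ne\rho_C(G')$, choose one with the most nodes. Cover it by detours as in (b). If there are edge attributes, add a detour along each remaining edge, for a total length of $2|E(C)|\le n(n-1)$. Extend the result to a walk $U$ of length $\ell$. If a walk $W$ in a connected graph $D$ has $X_W=X_U$, then $u_i\mapsto w_i$ embeds $C$ in $D$ and preserves all attributes. So $D$ is isomorphic to $C$ or has more nodes. For the indicator $f$ of $X_U$, this gives
\[
g_{f,\ell}(G)-g_{f,\ell}(G')=\bigl(\rho_C(G)-\rho_C(G')\bigr)\,g_{f,\ell}(C)\ne0,
\]
since $U$ has positive probability in $C$. Only finitely many vectors $X_W$ occur, so a member of $\Fcal$ that is close enough to $f$ on them also separates the graphs.
\end{proof}

\section{Additional Remarks on the Statement}\label{app:remarks}

\subsection{The Readout}

A sum over nodes is needed somewhere in the network. Equations~\eqref{eq:emb}--\eqref{eq:mp} give the same node embeddings on one edge as on two disjoint edges. A mean readout alone would confuse these graphs, although 1-WL distinguishes them.

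\subsection{Edge Attributes}

Part (a) of Theorem~\ref{thm:main} allows 1-WL to use edge attributes. The subgraph test cannot be allowed to use them, because a walk sees them only on the edges it traverses. The following example adapts the parity construction of~\cite{cfi}.

\begin{proposition}
For $\ell=6$, there are two graphs with different sets of edge-attributed $4$-node subgraphs that no NeuralWalker distinguishes. This holds even with the edge updates and global layers of~\cite{nw}.
\end{proposition}

\begin{proof}
Work modulo $2$. For $t\in\{0,1\}$, the nodes of $G_t$ are the pairs $(i,a)$ with $i\in\{1,2,3,4\}$ and $a=(a_j)_{j\ne i}\in\{0,1\}^3$, where $\sum_ja_j$ equals $t$ if $i=1$ and $0$ otherwise. The node attribute is the \emph{class} $i$. For $i\ne j$, join every $(i,a)$ to every $(j,b)$ by an edge with attribute $a_j+b_i$. The six edge attributes of any $4$-clique sum to $t$, so the sets of attributed subgraphs differ.

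To \emph{flip} $ij$, add $1$ to coordinate $j$ throughout class $i$ and to coordinate $i$ throughout class $j$. This preserves edge attributes, and flipping the three sides of a triangle of classes is an automorphism of $G_t$. Define the \emph{kind} of a node to be its class, and that of an edge to be its end classes and attribute. The triangles through $i$ change any two coordinates in class $i$, so automorphisms are transitive on nodes of each kind. They are also transitive on edges of each kind: once the ends in class $i$ are aligned, the other ends agree or differ by flipping the triangle that avoids $i$.

We show by induction over the layers that embeddings depend only on kind and have the same values in both graphs. Fix the class sequence of a walk of length $6$. Since $K_4$ has no Euler trail, some two classes $i,j$ are never consecutive in it. Flip $1i$ unless $i=1$, and then add $1$ to coordinate $j$ throughout class $i$. This is a class-preserving bijection from $G_0$ to $G_1$ that changes edge attributes only between classes $i$ and $j$. It therefore pairs the walks having this class sequence, preserving $h_W$ and the kinds along the walk.

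By transitivity, the walk average at a node or edge equals the average over all occurrences of its kind, and so agrees in the two graphs. Message passing also agrees, since every node has two edges of each attribute to each other class. Global layers and the readout see four nodes of each class in both graphs.
\end{proof}

\end{document}
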